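# The Coefficient of $k$ in the Exponent of Nearest Neighbor Condensation

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-NNC-$(\mathbb{Z}^d,\ell_p)$ problem asks whether a set of $n$ labeled lattice points has a subset of at most $k$ points that classifies all $n$ correctly under the nearest neighbor rule. Brute force takes $n^{k+O(1)}$ time. Chitnis (2022) ruled out the exponent $o(k^{1-1/d})$ under ETH, which leaves room for a large improvement in every fixed dimension. We show that in large fixed dimensions at most the coefficient of $k$ can be improved, and that the norm decides whether it can.

- For every rational $1<p<\infty$, including the Euclidean case, the 3-uniform Hyperclique Hypothesis rules out $O(n^{k-2-\varepsilon})$ time for all $d\ge26$, $k\ge4$ and $\varepsilon>0$.
- For $p\in\{1,\infty\}$ and every $d$, there is an algorithm with exponent $\big(1-\frac1{8d+12}\big)k+O(1)$.
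- Under the same hypothesis, the coefficient of $k$ is at least $1-O(1/d)$ for $\ell_1$ and at least $1-O(1/\sqrt d)$ for $\ell_\infty$. The optimal coefficient for $\ell_1$ is then $1-\Theta(1/d)$.

All the lower bounds hold with two labels. Under the Strong Exponential Time Hypothesis instead, the optimal coefficient still tends to $1$ as $d\to\infty$ for each of these norms.

**Keywords:** nearest neighbor condensation, fine-grained complexity, hyperclique hypothesis, geometric hitting set

## 1. Introduction

**Motivation and Problem Statement:** A nearest neighbor classifier pays in memory and query time for each training point that it keeps. Hart (1968) proposed keeping only a *consistent* subset of the training set $T$. This is a nonempty set $C\subseteq T$ such that, for each $t\in T$, all nearest neighbors of $t$ in $C$ have the label of $t$. We study the following parameterized form of this NEAREST NEIGHBOR CONDENSATION (NNC) problem.

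> $k$-**NNC**-$(\mathbb{Z}^d,\ell_p)$
> *Input*: A set $T\subseteq\mathbb{Z}^d$ of $n$ labeled points
> *Parameter*: An integer $k$
> *Question*: Does $T$ have a consistent subset of size at most $k$ under the $\ell_p$-distance?

Let $\gamma(p,d)$ be the infimum of all $c\ge 0$ such that instances $\mathcal U$ of this problem can be solved in $f(k)\cdot n^{ck}\cdot|\mathcal U|^{O(1)}$ time. Here $f$ is any computable function and $|\mathcal U|$ is the bit length. Throughout, $p\ge1$ is rational or $\infty$. Trying all subsets gives $\gamma(p,d)\le1$, and padding with zeros shows that $\gamma(p,d)$ is nondecreasing in $d$.

**Related Work:** Wilfong (1991) proved that NNC is NP-hard. Biniaz et al. (2019) solved it in $n^{O(\sqrt k)}$ time in the Euclidean plane, so $\gamma(2,2)=0$. Chitnis (2022) showed that the Exponential Time Hypothesis (ETH) excludes $f(k)\cdot n^{o(k^{1-1/d})}$ time for each $d\ge2$, using instances with $k$ labels. He interpreted this as a "limited blessing of low dimensionality" in the sense of Marx and Sidiropoulos (2014). We know of no stronger published bound in fixed dimension. The recent bounds of Ganian et al. (2026) concern graph metrics.

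For some related problems, ETH excludes $n^{o(k)}$ time in a fixed dimension. Examples are covering by rectangles in $\mathbb{R}^2$ (Marx and Pilipczuk, 2015), covering by orthants in $\mathbb{R}^4$ (Bringmann et al., 2019), and $k$-median in $\mathbb{R}^4$ (Cohen-Addad et al., 2018). These results do not identify the coefficient of $k$. The closest result that does is due to Chan et al. (2023): under the Hyperclique Hypothesis, Euclidean discrete $k$-center needs $n^{k-o(1)}$ time in dimension $7k$. In our results the dimension is independent of $k$.

**Our Results:** The (3-uniform) *Hyperclique Hypothesis* of Lincoln et al. (2018) concerns finding, in a 3-uniform hypergraph on $m$ vertices, $K$ vertices all of whose triples are edges. It asserts that no $O(m^{K-\varepsilon})$ time algorithm exists for any $K\ge4$ and $\varepsilon>0$. Its failure would give an exponential improvement over brute force for MAX-3-SAT.

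Our first theorem shows that for $1<p<\infty$ the blessing ends at a fixed dimension.

**Theorem 1** Let $1<p<\infty$ be rational, $d\ge26$, $k\ge4$ and $\varepsilon>0$. Under the Hyperclique Hypothesis, $k$-NNC-$(\mathbb{Z}^d,\ell_p)$ cannot be solved in $O(n^{k-2-\varepsilon})$ time, even with two labels and polynomially bounded coordinates. In particular, $\gamma(p,d)=1$.

For $\ell_1$ and $\ell_\infty$ we prove a slightly weaker bound, and an algorithm shows that a loss is unavoidable.

**Theorem 2** Under the Hyperclique Hypothesis, $\gamma(1,d)\ge1-O(1/d)$ and $\gamma(\infty,d)\ge1-O(1/\sqrt d)$, even with two labels.

**Theorem 3** For $p\in\{1,\infty\}$, every $d$ and any number of labels, $k$-NNC-$(\mathbb{Z}^d,\ell_p)$ can be solved deterministically in $f(k,d)\cdot n^{(1-\frac1{8d+12})k}\cdot|\mathcal U|^{O(1)}$ time for a computable function $f$.

Thus $\gamma(1,d)=1-\Theta(1/d)$ under the hypothesis. The same reductions also give a bound under the Strong Exponential Time Hypothesis (SETH) of Impagliazzo and Paturi (2001). SETH asserts that for every $\varepsilon>0$ there is a $w$ such that $w$-SAT on $N$ variables has no $O(2^{(1-\varepsilon)N})$ time algorithm.

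**Theorem 4** Under SETH, $\lim_{d\to\infty}\gamma(p,d)=1$ for every rational $p\ge1$ and for $p=\infty$, even with two labels.

**Organization of the paper:** Section 2 reduces geometric hitting set to NNC and proves Theorem 1. Section 3 gives the reduction for $\ell_1$ and $\ell_\infty$, which is based on an error-correcting code, and proves Theorems 2 and 4. Section 4 proves Theorem 3.

**Notation:** We write $[m]=\{1,\dots,m\}$. The vector $\mathbf x$ has coordinates $\mathbf x[e]$, and $\mathbf e_1$ is the first unit vector. Logarithms are binary. In Sections 2 and 3, constant factors may depend on $p$, the dimension and the number of CSP variables, but not on the domain size.

## 2. Lower Bounds for $k$-NNC-$(\mathbb{Z}^d,\ell_p)$ when $1<p<\infty$

All our reductions start from the following constraint satisfaction problem.

**Definition 1** A *$w$-CSP* consists of $K$ variables with domain $[m]$ and a list of *patterns*. A pattern specifies $w$ distinct variables and a value for each. An assignment *matches* the pattern if it agrees with all $w$ values. It is *satisfying* if it matches no pattern.

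**Lemma 1** (a) Under the Hyperclique Hypothesis, 3-CSP with $K$ variables has no $O(m^{K-\varepsilon})$ time algorithm for any $K\ge4$ and $\varepsilon>0$.

(b) Under SETH, for every $0<\varepsilon<1$ there is a $w\ge3$ such that, for all large $K$, $w$-CSP with $K$ variables has no $O(m^{(1-\varepsilon)K})$ time algorithm.

**Proof** Both parts are standard. For (a), take the vertices as the domain, and on every three variables forbid all triples of values that do not form an edge. For (b), split the $N$ Boolean variables into $K$ groups, so that $m=2^{\lceil N/K\rceil}$. Each clause meets at most $w$ groups and becomes at most $m^w$ patterns. ■

The reductions pass through a hitting set problem.

**Definition 2** Let $X\subseteq\mathbb{Z}^d$ be finite. An *$\ell_p$-range* of $X$ is a subset of the following form.

- For $p<\infty$, it is $\{\mathbf x\in X:\|\mathbf x-\mathbf y\|_p^p<\rho\}$, where $(\mathbf y,\rho)\in\mathbb{Z}^{d+1}$ satisfies $\big|\|\mathbf x-\mathbf y\|_p^p-\rho\big|\ge1$ for all $\mathbf x\in X$.
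- For $p=\infty$, it is $\{\mathbf x\in X:\mathbf x[e]<\mathbf y[e]\text{ for all }e\}$, where $\mathbf y\in\mathbb{Z}^d$.

A *hitting set* for a list $\mathcal R$ of ranges is a subset of $X$ that meets all of them.

### 2.1. From hitting sets to consistent subsets

**Lemma 2** Fix $d$ and $1\le p\le\infty$. Let $\mathcal R$ be a nonempty list of $\ell_p$-ranges of $X\subseteq\mathbb{Z}^d$, let $\kappa\ge1$, and suppose all numbers involved have absolute value at most $N$. There is a two-label set $T\subseteq\mathbb{Z}^{d+2}$ that has a consistent subset of size at most $\kappa+2$ if and only if $\mathcal R$ has a hitting set of size at most $\kappa$. It has at most $|X|+|\mathcal R|+\kappa+5$ points, each with coordinates bounded by $N^{O(1)}$ and computable in $(\log N)^{O(1)}$ time.

**Proof** Let $L$ be a large integer. We separate the two new coordinates by a semicolon. The set $T$ consists of:

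- a blue *anchor* $\mathbf b=(\mathbf 0;8L,0)$ and a red *anchor* $\mathbf r=(\mathbf 0;-4L,10L)$;
- *guards* $\mathbf g_j=(4j\mathbf e_1;\,2L+(-1)^j,\,5L)$ for $j\in[\kappa+3]$, blue for even $j$ and red for odd $j$;
- for each $\mathbf x\in X$, a red *candidate* $\hat{\mathbf x}$, equal to $(\mathbf x;-8L,0)$ if $p<\infty$ and to $(\mathbf x+(8L,\dots,8L);0,0)$ if $p=\infty$;
- for each range, with vector $\mathbf y$, a red *test* $\hat{\mathbf y}=(\mathbf y;\eta,0)$.

We choose $\eta$ separately for each range so that
$$\mathbf x\text{ lies in the range}\iff\|\hat{\mathbf x}-\hat{\mathbf y}\|_p<\|\mathbf b-\hat{\mathbf y}\|_p.\tag{1}$$
For $p=\infty$ take $\eta=0$. The two distances are then $8L+\max_e(\mathbf x[e]-\mathbf y[e])$ and $8L$.

For $p<\infty$, the right side of (1) reads $\|\mathbf x-\mathbf y\|_p^p<\|\mathbf y\|_p^p-\chi(\eta)$, where $\chi(\eta)=(8L+\eta)^p-(8L-\eta)^p$. We have $\chi(0)=0$ and $1\le\chi'\le2p(16L)^{p-1}$ on $[-8L,8L]$. So $\chi(\eta)=\|\mathbf y\|_p^p-\rho$ has a solution with $|\eta|\le dN^p+N$. Rounding it to a multiple of $1/Q$, for a suitable integer $Q=L^{O(1)}$, changes $\chi$ by less than $1$, which gives (1). At the end we multiply all points by $Q$.

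Take $L$ to be a sufficiently large polynomial in $N$. Then the following hold.

- **(A)** The distance from a guard to a test is $(\|(2,5)\|_p+o(1))L$, and to an anchor it is $(\|(6,5)\|_p+o(1))L$. To a candidate it is $(\|(10,5)\|_p+o(1))L$ if $p<\infty$, and $(8+o(1))L$ if $p=\infty$. So a guard is closer to every test than to the anchors, and closer to the anchors than to every candidate.
- **(B)** Each guard is strictly closer to the anchor of its own color than to the other anchor.
- **(C)** Each test is closer to $\mathbf b$ than to $\mathbf r$. Each candidate is closer to every other candidate than to $\mathbf b$.

Given a hitting set, take its candidates and both anchors. This set is consistent by (1) and (A)–(C).

Conversely, let $C$ be consistent with $|C|\le\kappa+2$. Consecutive guards have opposite colors and are at distance at most $6$, while a guard is at distance at least $8$ from every other point of its own color. So if $C$ contains one guard, it contains all $\kappa+3$. Hence $C$ contains no guard, and $\mathbf b$ is its only blue point.

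By (A) applied to $\mathbf g_2$, the set $C$ contains no test. By (A) applied to $\mathbf g_1$, it contains $\mathbf r$. It therefore contains at most $\kappa$ candidates. By (C), every test must be strictly closer to one of them than to $\mathbf b$, so they give a hitting set by (1). ■

### 2.2. Construction of the hitting set instance

For $1<p<\infty$, large balls imitate halfspaces in every direction.

**Lemma 3** Fix $d$ and $1<p<\infty$. Let $X\subseteq\mathbb{Z}^d$, $\boldsymbol\nu\in\mathbb{Z}^d$ and $\theta\in\mathbb{Z}+\frac12$, with all numbers at most $N$ in absolute value. Then $\{\mathbf x\in X:\langle\boldsymbol\nu,\mathbf x\rangle>\theta\}$ is an $\ell_p$-range, given by numbers bounded by $N^{O(1)}$ and computable in $(\log N)^{O(1)}$ time.

**Proof** Let $\Lambda$ be a large polynomial in $N$, and put $Y_e=(\Lambda|\boldsymbol\nu[e]|)^{1/(p-1)}$. If $\boldsymbol\nu[e]=0$, set $\mathbf y[e]=0$. Otherwise let $\mathbf y[e]$ be an integer within $1$ of $\operatorname{sign}(\boldsymbol\nu[e])Y_e$. In that case the mean value theorem gives
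$$|\mathbf y[e]-\mathbf x[e]|^p-|\mathbf y[e]|^p=-p\operatorname{sign}(\boldsymbol\nu[e])\,\mathbf x[e]\,\xi^{p-1}$$
for some $\xi$ with $|\xi-Y_e|\le N+1$. Summing over all coordinates,
$$\|\mathbf x-\mathbf y\|_p^p=\|\mathbf y\|_p^p-p\Lambda\big(\langle\boldsymbol\nu,\mathbf x\rangle+\zeta\big),\qquad|\zeta|=O\big(N^3\Lambda^{-1/(p-1)}+N^p/\Lambda\big)\le\tfrac14.$$
Since $|\langle\boldsymbol\nu,\mathbf x\rangle-\theta|\ge\frac12$, any integer $\rho$ within $1$ of $\|\mathbf y\|_p^p-p\Lambda\theta$ works. ■

Like Chan et al. (2023), we store several variables in each point. To keep the dimension fixed, all blocks of variables share the same coordinates and are told apart along a moment curve, a device used by Cohen-Addad et al. (2018).

**Lemma 4** Let $1<p<\infty$. A $w$-CSP with $w\kappa$ variables reduces in $m^w(\log m)^{O(1)}$ time to a two-label instance of $(\kappa+2)$-NNC-$(\mathbb{Z}^{2w^2+2w+2},\ell_p)$ with $\Theta(m^w)$ points and coordinates bounded by $m^{O(1)}$.

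**Proof** Name the variables $(i,a)$ with $i\in[\kappa]$ and $a\in[w]$. A pair $(\tau,\mathbf x)\in[\kappa]\times[m]^w$ represents an assignment to the block of variables $(\tau,\cdot)$. Map this pair to the point with the $2w+2w^2$ coordinates
$$\tau^j\quad(1\le j\le2w),\qquad\tau^j\mathbf x[a],\ \ \tau^j\mathbf x[a]^2\quad(0\le j<w,\ a\in[w]).$$
Let $X$ be the image. If $\Phi$ is an integer combination of these monomials and $1$, then $\{\Phi>\frac12\}$ is an $\ell_p$-range by Lemma 3. We use two kinds of ranges.

For each $i\in[\kappa]$ we take $\Phi=1-(\tau-i)^2$, whose range is $\{\tau=i\}$. A set of at most $\kappa$ points hits these ranges exactly when it has one point per block, that is, when it represents an assignment.

For a pattern, let $J$ be the set of blocks that it touches, so $|J|\le w$. For $i\in J$, let $q_i(\mathbf x)$ be the sum of $(\mathbf x[a]-c)^2$ over the variables $(i,a)$ of the pattern, where $c$ is the specified value. We take
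$$\Phi(\tau,\mathbf x)=\sum_{i\in J}q_i(\mathbf x)\prod_{j\in J\setminus\{i\}}(\tau-j)(i-j)\;-\;M\prod_{i\in J}(\tau-i)^2,$$
where the integer $M=O(m^2)$ bounds the absolute value of the first sum on $X$. If $\tau\notin J$, then $\Phi\le0$. If $\tau\in J$, then $\Phi$ is a positive integer multiple of $q_\tau(\mathbf x)$. So an assignment hits this range exactly when it does not match the pattern.

There are $\kappa m^w$ points and $O(m^w)$ ranges. Lemma 2 completes the reduction. ■

### 2.3. Proof of Theorem 1

**Proof** Apply Lemma 4 with $w=3$ and $\kappa=k-2\ge2$. The dimension is $26$. We may assume $\varepsilon<1$. An $O(n^{k-2-\varepsilon})$ time algorithm would then solve 3-CSP with $K=3\kappa$ variables in $O(m^{K-3\varepsilon})$ time, contradicting Lemma 1(a). Taking $k$ large gives $\gamma(p,d)=1$. ■

## 3. Lower Bounds for $k$-NNC-$(\mathbb{Z}^d,\ell_p)$ when $p\in\{1,\infty\}$

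Balls now have boundedly many facet directions, which causes two difficulties. First, a facet tests an inequality $x<c$, whereas patterns call for $x\ne c$. Representing each value by two objects, as in Marx and Pilipczuk (2015), would halve the coefficient of $k$. Second, a ball can no longer single out an arbitrary set of $w$ blocks.

One code of rate close to $1$ resolves both difficulties. Inequalities between its codewords force equality, even when a few positions are ignored. Ignoring those positions lets one ball read $w$ codewords at once. Reading symbols from disjoint recovery sets is the idea behind batch codes (Ishai et al., 2004).

### 3.1. Construction of the hitting set instance

Fix integers $w\ge3$, $h$ and $s\ge1$, and put
$$q=(w-1)^w,\qquad h_0=h-2q-1,\qquad D=w^2h,\qquad\kappa=sh^w.$$
We require $h_0\ge1$. Let $\mathcal I$ be a $w$-CSP with $K=sh_0^wD$ variables. The dimension will depend on $w$ and $h$, but not on $s$.

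#### 3.1.1. The code:

Call $\mathbf z\in\mathbb{Z}^h$ a *codeword* if $\sum_{t=1}^ht^j\mathbf z[t]=0$ for $0\le j\le2q$. Part (a) below is a form of the neighborliness of cyclic polytopes; see Donoho and Tanner (2005).

**Lemma 5** (a) If codewords $\mathbf z,\mathbf z'$ satisfy $\mathbf z[t]\ge\mathbf z'[t]$ outside a set $E$ of at most $q$ positions, then $\mathbf z=\mathbf z'$.

(b) There is an integer $B=B(w,h)$ such that every array $[h_0]^w\to[m]$ extends to an integer array $[h]^w\to[-Bm,Bm]$ in which all axis-parallel lines are codewords.

**Proof** (a) Every polynomial $P$ of degree at most $2q$ satisfies $\sum_tP(t)(\mathbf z[t]-\mathbf z'[t])=0$. For $P(t)=\prod_{e\in E}(t-e)^2$ all terms are nonnegative, so $\mathbf z=\mathbf z'$ outside $E$. Taking $P$ to vanish at all but one point of $E$ then gives equality on $E$.

(b) For $h_0<e\le h$, let $P_e$ be the polynomial of degree $2q$ that is $1$ at $e$ and $0$ at the other points of $\{h_0+1,\dots,h\}$. It is integer-valued, since it is integral at $2q+1$ consecutive integers. These polynomials form a basis, so $\mathbf z$ is a codeword exactly when $\mathbf z[e]=-\sum_{t\le h_0}P_e(t)\mathbf z[t]$ for all $e>h_0$. This defines an integer linear map that extends each vector of $\mathbb{Z}^{h_0}$ to a codeword. Apply its $w$-th tensor power. ■

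#### 3.1.2. Sites and slabs:

A *site* is a pair $(\mathbf v,\sigma)\in[h]^w\times[s]$. We also number the sites $1,\dots,\kappa$. A *line in direction $\delta$* consists of $h$ sites that differ only in $\mathbf v[\delta]$, ordered by that coordinate.

A *slab* is the set of all sites, over all $\sigma$, with a given value of one coordinate $\mathbf v[\delta]$, or with a given value of $\sum_\delta\mathbf v[\delta]$. There are at most $2wh$ slabs. Given a set $R$ of sites, a slab is *light* if it contains at most one member of $R$. We call $R$ *scattered* if every site lies in a light slab. Single sites and lines are scattered.

**Lemma 6** Let $\mathcal L_1,\dots,\mathcal L_w$ be lines in directions $1,\dots,w$. One can delete at most $q$ sites from each $\mathcal L_\delta$ so that the remaining sets $R_\delta$ are disjoint and their union $R$ is scattered.

**Proof** Coordinate $\delta$ is constant on each line other than $\mathcal L_\delta$. Let $E_\delta$ be the set of these at most $w-1$ constants. Let $\Sigma$ be the set of coordinate sums of the vectors in $E_1\times\dots\times E_w$, so $|\Sigma|\le q$. Delete from each line the sites whose coordinate sum lies in $\Sigma$. The sums along a line are distinct, so it loses at most $q$ sites.

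A site of $\mathcal L_\delta$ has $\mathbf v[\delta']\in E_{\delta'}$ for all $\delta'\ne\delta$. If it survives, it must therefore have $\mathbf v[\delta]\notin E_\delta$. Hence the sets $R_\delta$ are disjoint.

Now take any site $(\mathbf v,\sigma)$. If $\mathbf v[\delta]\notin E_\delta$ for some $\delta$, then the slab fixing this coordinate meets $\mathcal L_\delta$ once and misses the other lines. Otherwise the coordinate sum of $\mathbf v$ lies in $\Sigma$, and the slab fixing this sum misses $R$. In both cases the slab is light. ■

#### 3.1.3. Adding items and clauses:

Let $\Omega=\{-Bm,\dots,Bm\}^D$. Call a site $(\mathbf v,\sigma)$ *primary* if $\mathbf v\in[h_0]^w$. Name the variables of $\mathcal I$ by the pairs $(i,a)$, where $i$ is a primary site and $a\in[D]$. An *item* is a pair $(i,\mathbf x)$ of a site and a vector $\mathbf x\in\Omega$, where we require $\mathbf x\in[m]^D$ if $i$ is primary.

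Put $W=2Bm+1$ and $Z=W^{D+1}$. For $A\subseteq[D]$ with $1\le|A|\le w$, define
$$\varphi_A(\mathbf x)=\sum_{a\in A}W^a\,\mathbf x[a].$$
We call the functions $\pm\varphi_A$ *readers*. On $\Omega$, a reader takes at most $W^w$ values, all of absolute value less than $Z$. The value $\varphi_A(\mathbf x)$ determines each *digit* $\mathbf x[a]$ with $a\in A$.

A *clause* consists of a scattered set $R$ and, for each $i\in R$, a reader $\varphi_i$ and an integer threshold $\alpha_i\in[-Z,Z]$. For $p=1$, all readers of a clause must be equal. For $p=\infty$, they must all have $|A|=1$. The item $(i,\mathbf x)$ *hits* the clause if $i\in R$ and $\varphi_i(\mathbf x)<\alpha_i$. We create three kinds of clauses.

- *Site clauses.* For each site $i$, take $R=\{i\}$, reader $\varphi_{\{1\}}$ and threshold $Z$. Exactly the items at $i$ hit this clause.
- *Parity clauses.* Take a line $R$, a common reader $\varphi=\pm\varphi_{\{a\}}$, and thresholds $\boldsymbol\alpha\in\varphi(\Omega)^h$ such that $\sum_tt^j\boldsymbol\alpha[t]>0$ for some $0\le j\le2q$. We add all such clauses.
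- *Pattern clauses.* Consider a pattern that gives the value $c_\delta$ to $(i_\delta,a_\delta)$ for $\delta\in[w]$. Let $\mathcal L_\delta$ be the line in direction $\delta$ through $i_\delta$, and take $R_\delta$ and $R$ from Lemma 6. Let $\varphi^\delta$ be $\varphi_{\{a_1,\dots,a_w\}}$ if $p=1$ and $\varphi_{\{a_\delta\}}$ if $p=\infty$. For each $\delta$, choose a codeword $\boldsymbol\alpha^\delta\in\varphi^\delta(\Omega)^h$, indexed by $\mathcal L_\delta$, whose entry at $i_\delta$ has $a_\delta$-th digit $c_\delta$. For every such choice, add the clause on $R$ that uses the reader $\varphi^\delta$ and the thresholds $\boldsymbol\alpha^\delta$ on $R_\delta$.

There are $O(m^D)$ items. Each tuple of variables allows at most $(W^w)^{wh}=W^D$ choices of codewords, and the codewords determine the values $c_\delta$. So there are also $O(m^D)$ clauses.

A *selection* is a choice of one item $(i,\mathbf x_i)$ at each site. It is *coded* if $(\mathbf x_i[a])_{i\in\mathcal L}$ is a codeword for every line $\mathcal L$ and every $a\in[D]$.

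**Claim 1** A coded selection misses a clause of a given pattern if and only if $\mathbf x_{i_\delta}[a_\delta]=c_\delta$ for all $\delta\in[w]$.

**Proof** By linearity, $\mathbf z^\delta=(\varphi^\delta(\mathbf x_i))_{i\in\mathcal L_\delta}$ is a codeword. A clause of the pattern is missed exactly when $\mathbf z^\delta\ge\boldsymbol\alpha^\delta$ on $R_\delta$ for all $\delta$. By Lemma 5(a), this means that $\mathbf z^\delta=\boldsymbol\alpha^\delta$ for all $\delta$. The choice $\boldsymbol\alpha^\delta=\mathbf z^\delta$ is allowed exactly when $\mathbf x_{i_\delta}[a_\delta]=c_\delta$. ■

#### 3.1.4. Placing the points:

**Lemma 7** The items can be mapped injectively to lattice points so that, for each clause, the items hitting it form an $\ell_p$-range. The dimension is at most $2D+6wh+1$ for $p=1$ and at most $2wh(2D+1)$ for $p=\infty$. All numbers are $O(m^{D+1})$.

**Proof** Put $M=2Z$ and $\Gamma=M(\kappa+2)$.

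*The case $p=\infty$.* The item $(i,\mathbf x)$ gets $2D+1$ coordinates for each slab $S$. If $i\notin S$, they all equal $-\Gamma$. If $i\in S$, the first is $-i$, and the others are $Mi+\varphi(\mathbf x)$ for the $2D$ readers $\varphi=\pm\varphi_{\{a\}}$.

Given a clause, set all entries of $\mathbf y$ to $\Gamma$, with the following exceptions.

- If $S\cap R=\emptyset$, the first entry for $S$ is $-\kappa$. This excludes every item at a site of $S$.
- If $S\cap R=\{j\}$, the first entry for $S$ is $1-j$, and the entry for $\varphi_j$ is $Mj+\alpha_j$. Among the items at sites $i\in S$, the former excludes those with $i<j$. The latter excludes those with $i>j$, and those with $i=j$ and $\varphi_j(\mathbf x)\ge\alpha_j$.

No other item is excluded. Every site lies in a light slab, so exactly the items that hit the clause remain.

*The case $p=1$.* The point $\mathbf z$ of the item $(i,\mathbf x)$ has the $2D$ coordinates $\pm\varphi_{\{a\}}(\mathbf x)$. It also has three coordinates for each slab $S$, equal to $(Mi,-Mi,Z)$ if $i\in S$ and to $(-\Gamma,-\Gamma,-Z)$ otherwise.

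Consider a clause with reader $\varphi=\pm\varphi_A$. For a light slab $S$, let $i_S$ be the member of $S\cap R$, or $0$ if there is none. For each $j\in R$, choose a light slab $S_j$ containing $j$. These slabs are distinct. Set all entries of $\mathbf y$ to $\Gamma$, with the following exceptions.

- The $|A|$ coordinates that add up to $\varphi$ get the entry $-\Gamma$.
- The first two entries for a light slab $S$ are $(Mi_S,-Mi_S)$.
- The third entry for $S_j$ is $\alpha_j$.

Up to an additive constant independent of the item, $\sum_e\max(\mathbf z[e],\mathbf y[e])$ equals
$$\psi(i,\mathbf x)=\varphi(\mathbf x)+M\sum_{S\text{ light},\ i\in S}|i-i_S|+\sum_{j\in R,\ i\in S_j}(Z-\alpha_j).$$
If $i\in R$, then $\psi=\varphi(\mathbf x)+Z-\alpha_i$. If $i\notin R$, then some light slab contains $i$, so $\psi\ge\varphi(\mathbf x)+M>Z$. Hence the item hits the clause exactly when $\psi<Z$.

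Finally, append to $\mathbf z$ the sum of its coordinates, and append to $\mathbf y$ the number of these coordinates times $-\Gamma$. The identity $|z-y|=2\max(z,y)-z-y$ now gives $\|\mathbf z-\mathbf y\|_1=2\psi+c$, for an integer $c$ independent of the item. Take $\rho=c+2Z-1$. ■

Let $\mathcal U$ be the instance of $(\kappa+2)$-NNC obtained by applying Lemma 2 to these points and ranges.

### 3.2. $\mathcal U$ has a consistent subset of size at most $\kappa+2$ $\Rightarrow$ $\mathcal I$ is satisfiable

By Lemma 2, some set of at most $\kappa$ items hits all clauses. The site clauses force it to be a selection.

Suppose that this selection is not coded. Then for some line and some reader $\varphi=\pm\varphi_{\{a\}}$, the vector $\boldsymbol\alpha$ of the values $\varphi(\mathbf x_i)$ along the line has $\sum_tt^j\boldsymbol\alpha[t]>0$ for some $0\le j\le2q$. The selection misses the parity clause with these thresholds, a contradiction.

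Assign to each variable $(i,a)$ the value $\mathbf x_i[a]\in[m]$. By Claim 1, this assignment matches no pattern.

### 3.3. $\mathcal I$ is satisfiable $\Rightarrow$ $\mathcal U$ has a consistent subset of size at most $\kappa+2$

A satisfying assignment defines $\mathbf x_i$ at the primary sites. Applying Lemma 5(b) for each $\sigma\in[s]$ and $a\in[D]$ extends these vectors to a coded selection. It hits all site clauses, and by Claim 1 it hits all pattern clauses.

If it missed a parity clause, then the codeword $\mathbf z$ read along that line would satisfy $\mathbf z\ge\boldsymbol\alpha$. This would give $0=\sum_tt^j\mathbf z[t]\ge\sum_tt^j\boldsymbol\alpha[t]>0$ for some $j$. So the selection is a hitting set of size $\kappa$, and Lemma 2 applies.

### 3.4. Proofs of Theorem 2 and Theorem 4

**Proof** The instance $\mathcal U$ has $O(m^D)$ points and $k=sh^w+2$. It is built in polynomial time, with an exponent independent of $s$. Suppose that its dimension is at most $d$ and that $\gamma(p,d)<c$. Then $\mathcal I$ can be solved in time $O(m^\lambda)$, where
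$$\lambda=cDsh^w+O(1)=c\,(h/h_0)^wK+O(1)\tag{2}$$
and the $O(1)$ term is independent of $s$.

For Theorem 2 take $w=3$, so $h_0=h-17$ and $D=9h$. The dimension is at most $36h+3$ for $p=1$ and at most $108h^2+6h+2$ for $p=\infty$. Given a large $d$, choose the largest $h$ for which this bound is at most $d$. If $c<(h_0/h)^3$, then (2) is below $K-1$ for large $s$, contradicting Lemma 1(a). Hence
$$\gamma(p,d)\ge(1-17/h)^3\ge1-51/h.$$
Since $h=\Theta(d)$ for $p=1$ and $h=\Theta(\sqrt d)$ for $p=\infty$, Theorem 2 follows.

For Theorem 4, suppose that $\gamma(p,d)<c=1-3\varepsilon$ for some $\varepsilon>0$ and all $d$. Take $w$ from Lemma 1(b). If $p\in\{1,\infty\}$, choose $h$ so that $c(h/h_0)^w\le1-2\varepsilon$ and use (2). Otherwise use Lemma 4, which gives the exponent $cK+O(1)$. In both cases $w$-CSP is solved in $O(m^{(1-\varepsilon)K})$ time for arbitrarily large $K$, a contradiction. ■

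## 4. An Algorithm for $k$-NNC-$(\mathbb{Z}^d,\ell_p)$ when $p\in\{1,\infty\}$

Write the norm as $\|\mathbf x\|=\max_{a\in[F]}\langle\mathbf u_a,\mathbf x\rangle$, where $F=2^d$ for $\ell_1$ and $F=2d$ for $\ell_\infty$. We identify an open ball with the pair $(\mathbf y,\rho)\in\mathbb{R}^{d+1}$ of its center and radius.

We adapt the random-order argument of Paturi et al. (1997) for $w$-SAT. Each point of a canonical hitting set will be described by $F$ pieces of information, one per facet. Each piece is determined by $O(d)$ other points of the solution, so in a random order it has probability $\Omega(1/d)$ of being known in advance.

### 4.1. Prisms

We need the known fact that a cell of a vertical decomposition in $\mathbb{R}^t$ is defined by $2t$ hyperplanes (see Ezra et al., 2020). We include a proof.

**Lemma 8** There is a rule that assigns a polyhedron $\Pi\subseteq\mathbb{R}^t$, called a *prism*, to each sequence of $2t$ entries, where each entry is a non-strict linear inequality or a blank. It has the following properties.

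- Membership in $\Pi$ can be tested in $f(t)$ times polynomial time.
- If $\mathbf z^*$ satisfies a finite system $\mathcal G$ of such inequalities, then some sequence drawn from $\mathcal G$ and blanks gives a prism that contains $\mathbf z^*$ and on which all of $\mathcal G$ holds.

**Proof** We use induction on $t$. For $t=0$ the prism is the single point. For $t\ge1$ write $\mathbf z=(\mathbf z',z_t)$. The first two entries should be a lower bound $z_t\ge g^-(\mathbf z')$ and an upper bound $z_t\le g^+(\mathbf z')$, where blanks mean $g^-=-\infty$ and $g^+=\infty$.

Define the *shadow* of $z_t\ge g(\mathbf z')$ to be $g^-\ge g$, and the shadow of $z_t\le g(\mathbf z')$ to be $g^+\le g$. An inequality without $z_t$ is its own shadow. Put
$$\Pi=\{\mathbf z:\mathbf z'\in\Pi',\ g^-(\mathbf z')\le z_t\le g^+(\mathbf z')\},$$
where $\Pi'$ is the prism of the shadows of the other $2t-2$ entries. Sequences not of this form get the empty prism.

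Given $\mathbf z^*$ and $\mathcal G$, choose the lower and upper bounds that are tightest at $\mathbf z^*$, using a blank if there is none. The projection of $\mathbf z^*$ satisfies all shadows of $\mathcal G$. By induction, we can choose the other entries so that $\Pi'$ contains this projection and satisfies all the shadows. Then $\Pi$ contains $\mathbf z^*$ and satisfies $\mathcal G$. ■

### 4.2. Hitting balls

**Lemma 9** Given a set $X\subseteq\mathbb{Z}^d$ of at most $n$ points and a list of open balls with integer centers and radii, one can decide whether at most $\kappa$ points of $X$ hit all the balls. The time is $f(\kappa,d)\cdot n^{(1-\frac1{2d+3})\kappa}$ times a fixed polynomial in the input length.

**Proof** Number the points of $X$. Suppose that a solution exists. Let $H$ be one of minimum size and, subject to this, with the smallest sum of numbers. By trying all sizes we may assume $|H|=\kappa$.

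For $\mathbf c\in H$, let $\mathcal B(\mathbf c)$ be the nonempty set of balls missed by $H\setminus\{\mathbf c\}$. Define
$$\beta_a(\mathbf c)=\min\{\langle\mathbf u_a,\mathbf y\rangle+\rho:(\mathbf y,\rho)\in\mathcal B(\mathbf c)\}.$$
A point $\mathbf x$ hits all of $\mathcal B(\mathbf c)$ exactly when
$$\langle\mathbf u_a,\mathbf x\rangle<\beta_a(\mathbf c)\quad\text{for all }a\in[F].\tag{3}$$
Any such point of $X$ could replace $\mathbf c$. So $\mathbf c$ is the first point of $X$ that satisfies (3).

*Each bound depends on few points.* Let $(\mathbf y^*,\rho^*)$ attain the minimum defining $\beta_a(\mathbf c)$. Every $\mathbf c'\in H\setminus\{\mathbf c\}$ misses this ball. So for some facet $a'$, the inequality
$$\langle\mathbf u_{a'},\mathbf y\rangle+\rho\le\langle\mathbf u_{a'},\mathbf c'\rangle$$
holds at $(\mathbf y^*,\rho^*)$. Apply Lemma 8 in $\mathbb{R}^{d+1}$ to these inequalities, one for each $\mathbf c'$. The resulting prism contains $(\mathbf y^*,\rho^*)$, and every input ball in it belongs to $\mathcal B(\mathbf c)$.

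Therefore $\beta_a(\mathbf c)$ is the minimum of $\langle\mathbf u_a,\mathbf y\rangle+\rho$ over the input balls in the prism. It can thus be computed from a sequence of $2d+2$ entries, each a blank or a pair $(\mathbf c',a')$. Fix such a sequence and call it the *certificate* of the *step* $(\mathbf c,a)$.

*Describing a point.* For each $a$, give the points of $X$ the *$a$-ranks* $0,1,\dots$ in increasing order of $\langle\mathbf u_a,\cdot\rangle$, breaking ties by number. The points satisfying the $a$-th inequality of (3) have the ranks in some interval $[0,t)$. The binary expansion of $t$ splits $[0,t)$ into dyadic intervals of distinct lengths. Let $I_a(\mathbf c)$ be the one that contains the rank of $\mathbf c$. It is determined by its length and by $\beta_a(\mathbf c)$.

Put $X_0=X$, and let $X_a$ consist of the points of $X_{a-1}$ with $a$-rank in $I_a(\mathbf c)$. The set $X_F$ contains $\mathbf c$ and all its points satisfy (3), so $\mathbf c$ is its first point. Let $\lambda_a=\lfloor\log|X_a|\rfloor$, and give the step $(\mathbf c,a)$ the *cost* $\lambda_{a-1}-\lambda_a\ge0$. The $F$ steps of each point have total cost at most $\log n$.

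*Ordering the points.* Given an order of $H$, call the step $(\mathbf c,a)$ *forced* if all points in its certificate precede $\mathbf c$. In a uniformly random order, each step is forced with probability at least $1/(2d+3)$. By linearity of expectation, there is an order in which the unforced steps have total cost at most
$$\Big(1-\frac1{2d+3}\Big)\kappa\log n.\tag{4}$$

*The search.* A *plan* specifies the following for each of the $\kappa F$ steps: the length of the interval, the number $\lambda_a$, and whether the step is forced. For a forced step it also specifies a certificate, in which points are named only by their positions in the order. The number of plans is at most $f_1(\kappa,d)(\log n+2)^{2\kappa F}\le f_2(\kappa,d)\cdot n$ for computable functions $f_1,f_2$.

We try every plan whose costs are nonnegative and obey the bound (4), constructing the points in order. At a forced step we compute $\beta_a$, and hence the interval, from the points already constructed. At an unforced step we branch over the dyadic intervals of the prescribed length that contain the ranks of at least $2^{\lambda_a}$ points of $X_{a-1}$. We abandon any branch that disagrees with the plan. After $F$ steps we take the first point of $X_F$. After $\kappa$ points we test whether all balls are hit.

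Dyadic intervals of equal length are disjoint, and $|X_{a-1}|<2^{\lambda_{a-1}+1}$. So an unforced step of cost $c$ has fewer than $2^{c+1}$ branches. Each plan therefore has at most $2^{\kappa F}n^{(1-\frac1{2d+3})\kappa}$ leaves. The plan of the good order has a branch that produces $H$. ■

### 4.3. Proof of Theorem 3

**Proof** Let $T_1,\dots,T_r$ be the label classes. We may assume $2\le r\le k$. Writing $C_i=C\cap T_i$, a set $C$ is consistent exactly when all $C_i$ are nonempty and
$$\operatorname{dist}(t,C_i)<\operatorname{dist}(t,C_j)\quad\text{for all }i\ne j\text{ and }t\in T_i.\tag{5}$$
We try all choices of the sizes $k_i=|C_i|\ge1$, with sum $k'\le k$. There are two cases.

*Some size, say $k_1$, is at least $k'/4$.* Enumerate $C_2,\dots,C_r$ in at most $n^{k'-k_1}$ ways, and check (5) for $i,j\ge2$. The conditions with $j=1$ restrict each point of $C_1$ separately. Let $X\subseteq T_1$ be the set of points that they allow. The conditions with $i=1$ say that, for each $t\in T_1$, the set $C_1$ hits the open ball with center $t$ and radius $\operatorname{dist}(t,C_2\cup\dots\cup C_r)$. We apply Lemma 9. Apart from a fixed polynomial factor, the exponent of $n$ is
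$$k'-\frac{k_1}{2d+3}\le\Big(1-\frac1{8d+12}\Big)k.$$

*All sizes are below $k'/4$.* We use the triangle method of Nešetřil and Poljak (1985). Distribute the labels among three groups, always adding the next label to a group of least total size. The three totals differ by at most $k'/4$, so the smallest total $g$ is at least $k'/6$.

Form a tripartite graph with one part per group. A vertex is a choice of the sets $C_i$ of its group that satisfies (5) within the group. Two vertices in different parts are adjacent if (5) holds between their groups. Each condition in (5) involves only two labels, so the triangles are exactly the consistent subsets with the chosen sizes.

The graph can be built in $n^{k'-g}|\mathcal U|^{O(1)}$ time. Split each part into blocks of at most $n^g$ vertices. Test each of the at most $n^{k'-3g}$ triples of blocks for a triangle in $O(n^{2.4g})$ time by fast matrix multiplication (Coppersmith and Winograd, 1990). The exponent is $k'-0.6g\le0.9k$, which is within the claimed bound. ■

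**Remark 1** Section 4 uses only that the unit ball is a fixed rational polytope. The number of facets affects the function $f$, but not the coefficient of $k$.

**Remark 2** We have not optimized the constants, and Theorem 2 is informative only for large $d$. Two gaps remain under the Hyperclique Hypothesis. The least $d$ with $\gamma(2,d)=1$ lies between $3$ and $26$, and the saving $1-\gamma(\infty,d)$ lies between $\Omega(1/d)$ and $O(1/\sqrt d)$.

## References

Ahmad Biniaz, Sergio Cabello, Paz Carmi, Jean-Lou De Carufel, Anil Maheshwari, Saeed Mehrabi, and Michiel Smid. On the minimum consistent subset problem. In *WADS*, 2019.

Karl Bringmann, Sándor Kisfaludi-Bak, Michał Pilipczuk, and Erik Jan van Leeuwen. On geometric set cover for orthants. In *ESA*, 2019.

Timothy M. Chan, Qizheng He, and Yuancheng Yu. On the fine-grained complexity of small-size geometric set cover and discrete $k$-center for small $k$. arXiv:2305.01892, 2023.

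Rajesh Chitnis. Refined lower bounds for nearest neighbor condensation. In *ALT*, 2022.

Vincent Cohen-Addad, Arnaud de Mesmay, Eva Rotenberg, and Alan Roytman. The bane of low-dimensionality clustering. In *SODA*, 2018.

Don Coppersmith and Shmuel Winograd. Matrix multiplication via arithmetic progressions. *J. Symb. Comput.*, 9, 1990.

David L. Donoho and Jared Tanner. Sparse nonnegative solution of underdetermined linear equations by linear programming. *PNAS*, 102, 2005.

Esther Ezra, Sariel Har-Peled, Haim Kaplan, and Micha Sharir. Decomposing arrangements of hyperplanes: VC-dimension, combinatorial dimension, and point location. *Discrete Comput. Geom.*, 64, 2020.

Robert Ganian, Manolis Vasilakis, and Simon Wietheger. Improved learning with structure: fine-grained complexity of minimum consistent subset. arXiv:2607.28240, 2026.

Peter E. Hart. The condensed nearest neighbor rule. *IEEE Trans. Inf. Theory*, 14, 1968.

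Russell Impagliazzo and Ramamohan Paturi. On the complexity of $k$-SAT. *J. Comput. Syst. Sci.*, 62, 2001.

Yuval Ishai, Eyal Kushilevitz, Rafail Ostrovsky, and Amit Sahai. Batch codes and their applications. In *STOC*, 2004.

Andrea Lincoln, Virginia Vassilevska Williams, and Ryan Williams. Tight hardness for shortest cycles and paths in sparse graphs. In *SODA*, 2018.

Dániel Marx and Michał Pilipczuk. Optimal parameterized algorithms for planar facility location problems using Voronoi diagrams. In *ESA*, 2015.

Dániel Marx and Anastasios Sidiropoulos. The limited blessing of low dimensionality: when $1-1/d$ is the best possible exponent for $d$-dimensional geometric problems. In *SoCG*, 2014.

Jaroslav Nešetřil and Svatopluk Poljak. On the complexity of the subgraph problem. *Comment. Math. Univ. Carolin.*, 26, 1985.

Ramamohan Paturi, Pavel Pudlák, and Francis Zane. Satisfiability coding lemma. In *FOCS*, 1997.

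Gordon T. Wilfong. Nearest neighbor problems. In *SoCG*, 1991.
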